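# CRUMBS: Vector Set Search from a Vanishing Fraction of the Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an index for *vector set search* has to remember every vector. The DESSERT index of Engels et al. stores hash values for all of them, and its guarantee asks for more tables as queries get longer. We show that long queries can instead make the index smaller. Our algorithm, CRUMBS (**C**RUMBS **R**anks **U**sing **M**arked **B**ucket **S**amples), deletes most of a DESSERT index before any query is seen. If a random pair of query vectors collides with probability at most $1/k$, it resolves a score gap $\Delta$ while keeping a $k^{-\Theta(\sqrt\Delta)}$ fraction of the vectors, on any collection. No data structure of any kind achieves a better order of exponent. When similarities are floored at $\tau$, we find the exact exponent as $\Delta\to0$. It is $\tau$ for LSH similarities, and $(\tau^2-\theta^2)/(1-\theta^2)$ for cosine similarity, where $\theta$ measures how far the query vectors cluster.

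## 1 Introduction

Late-interaction retrieval represents a document as a set of vectors and matches each query vector to its most similar document vector [1]. The price is memory, since $N$ documents of $m$ vectors give $Nm$ vectors to store. DESSERT [2] replaces each vector with its values under $L$ locality-sensitive hash (LSH) functions. This removes the dependence on dimension, but the index still has $\Omega(Nm)$ bits.

The analysis of DESSERT treats the $m_q$ query vectors through a union bound, so a longer query is only a cost. Its runtime theorem also assumes that hash buckets are small. We study what happens when that assumption is placed on the *query*. The score then averages many unrelated matches, and most of them can be forgotten. We determine how many.

### 1.1 Problem Statement

A similarity is an *LSH similarity* if $\mathrm{sim}(x,y)=\Pr_h[h(x)=h(y)]$ for some hash family. An example is *Hamming similarity*, the fraction of positions in which two strings agree. We also consider cosine similarity $\langle x,y\rangle$ on unit vectors. For a floor $\tau\in[0,1)$, define

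$$F_\tau(Q,S)=\frac1{m_q}\sum_{q\in Q}\max\Big\{\tau,\ \max_{x\in S}\mathrm{sim}(q,x)\Big\}.$$

For an LSH similarity, $F=F_0$ is the average-of-max score used by DESSERT. The floor has no effect when every query vector has a match of similarity at least $\tau$.

**Definition 1.** An index solves *$\Delta$-search* for a score and a class of queries if the following holds for every collection $S_1,\dots,S_N$ of sets of size $m$ and every query $Q$ in the class. Whenever one set outscores all others by at least $\Delta$, that set is returned with probability at least $3/4$.

The index is built without seeing $Q$, and the original vectors are unavailable at query time. Its size is its worst-case number of bits. Shared randomness, such as the hash functions, is free.

**Definition 2.** For an LSH similarity, $Q$ is *$k$-sparse* if $m_q^{-2}\sum_{q,q'\in Q}\mathrm{sim}(q,q')\le 1/k$. For cosine similarity, $Q$ is *$(\theta,k)$-spread* if every unit vector $x$ has $\langle q,x\rangle>\theta$ for at most $m_q/k$ of the $q\in Q$.

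If no bucket ever holds more than $T$ query vectors, then $Q$ is $(m_q/T)$-sparse. We assume nothing about the target sets.

### 1.2 Why is independent sampling insufficient?

One might keep each vector with probability $p$ and rescale by $1/p$. This is unbiased for a sum, but not for a maximum. A query vector with ten good matches must count the same as a query vector with one, and a sample that reveals a single match does not distinguish the two. We need deletions to be coordinated, so that a few query vectors keep their relevant matches and can recognize that they did.

**Contributions:** We give algorithms and matching lower bounds in three settings.

| Similarity | Score | Queries | Bits per original vector |
|---|---|---|---|
| any LSH | $F$ | $k$-sparse | $k^{-\Theta(\sqrt\Delta)}$ |
| any LSH | $F_\tau$ | $k$-sparse | $k^{-\tau+o(1)}$ |
| cosine | $F_\tau$ | $(\theta,k)$-spread | $k^{-(\tau^2-\theta^2)/(1-\theta^2)+o(1)}$ |

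The table omits factors polynomial in $1/\Delta$ and $\log(Nmm_q)$.

1. To our knowledge, these are the first indexes of size $o(Nm)$ with a guarantee for this score on arbitrary collections.
2. Our lower bounds hold for all data structures. They match the order of the exponent in the first row. They match its exact value in the other two rows, as $\Delta\to0$ and for $m$ polynomially larger than $k$.
3. The exact exponents rest on a lower bound for hidden hypermatching in which the parts of a hyperedge overlap. We prove it by reducing arbitrary sketches to independent biases.

## 2 Related Work

**Sketches for Vector Sets:** DESSERT [2] and the compressed near-neighbor structure of Indyk and Wagner [3] spend a logarithmic number of bits or more on every vector. MUVERA [4] encodes a set as a single vector of dimension $m^{O(1/\Delta^2)}$, and this exponent is nearly necessary [5, 6]. These results cover single-vector queries, so they cannot benefit from query length.

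**Token Pruning:** Deleting document vectors is common in practice. Recent methods remove vectors that never attain a maximum [7], or those with small expected effect under a query distribution [8]. Their savings depend on redundancy in the document. Ours apply even when a document has none.

**Coordinated Sampling:** When similarity means equality, $F$ is a containment score, and coordinated sampling needs about $m/k$ samples [9, 10]. This is the limit $\tau\to1$ of our results. The closest work in method is that of Kallaugher, Kapralov and Price [11], who show that vertex sampling is an optimal linear sketch for counting subgraphs in bounded-degree graphs. Our bucket marking is a form of vertex sampling. Our Chebyshev bias correction follows an idea from approximate inclusion–exclusion [12] and support estimation [13]. For cosine similarity we use Gaussian filters [14], with a pathwise form of the relation between information and estimation error [15].

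**Communication Lower Bounds:** Our hard instances are pattern matrices [16], which [5, 6] realized as max-similarity scores to bound approximate rank. The communication problem extends hidden matching and hypermatching [17, 18] and is related to the variants in [19, 20]. Lemma 4 adapts the hypercontractive argument of [17]. Lemma 5 uses the pinning technique of [21, 22].

## 3 Algorithm

We describe the sketch of one set $S$ and the estimate of its score. Put $\varepsilon=\Delta/30$ and draw $L=\lceil\ln(2m)/(2\varepsilon^2)\rceil$ hash functions $f_1,\dots,f_L$. As in DESSERT, $\hat s(q,x)$ is the fraction of tables in which $q$ and $x$ collide. The sub-Gaussian maximal inequality gives, for each $q$,

$$\mathbb E\max_{x\in S}|\hat s(q,x)-\mathrm{sim}(q,x)|\le\sqrt{\ln(2m)/(2L)}\le\varepsilon. \tag{1}$$

Set $\ell=\lfloor\varepsilon^{-1/2}\rfloor$ and $p=\min\{1,\,36(\ell/(\varepsilon^2k))^{1/\ell}\}$. With $\mathcal T_j$ the Chebyshev polynomials, define coefficients $c_j$ by

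$$R(y)=\frac{1-\mathcal T_{\ell+1}(1-2y)}{2(\ell+1)^2\,y}=1-\sum_{j=1}^{\ell}c_jy^j .$$

**Algorithm 1: Building a CRUMBS Sketch**

1. Using shared randomness, *mark* each bucket (a pair of a table and a hash value) independently with probability $p$.
2. Delete every $x\in S$ that lies in no marked bucket.
3. Store all $L$ hash values of each remaining vector.

**Algorithm 2: Querying a CRUMBS Sketch**

1. Let $Y_t(q)=\max\{\hat s(q,x):x\in S,\ f_t(x)=f_t(q)\}$, or $0$ if there is no such $x$. This is computable whenever the bucket of $q$ in table $t$ is marked.
2. For $\mathbf t=(t_1,\dots,t_\ell)\in[L]^\ell$, call $(q,\mathbf t)$ *visible* if the buckets of $q$ in all these tables are marked. Let
$$W(q,\mathbf t)=\sum_{j=1}^\ell c_j\min\{Y_{t_1}(q),\dots,Y_{t_j}(q)\}.$$
3. Return the average over all $(q,\mathbf t)$ of $W(q,\mathbf t)\,\mathbb 1[\text{visible}]/p^{|\mathbf t|}$, where $|\mathbf t|$ is the number of distinct entries of $\mathbf t$.

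With a floor $\tau>0$, only matches above $\tau$ need to survive. This suggests two variants.

**LSH Similarity with a Floor:** Now let $\ell=\lceil(\ln k)^{2/3}\rceil$, $\xi=(\ln k)^{-1/4}$ and $p=(\ell/k)^{1/\ell}$. Draw $\ell$ extra tables and mark their buckets with probability $p$. Keep $x$, with all its hash values, if at least $(\tau-\xi)\ell$ of its extra buckets are marked.

Let $W(q)$ be the maximum of $\tau$ and the values $\hat s(q,x)$ over those $x\in S$ that collide with $q$ in at least $(\tau-\xi)\ell$ extra tables. If all $\ell$ extra buckets of $q$ are marked, every such $x$ is kept. Average $\lceil2/\varepsilon^2\rceil$ independent copies of

$$X=\frac1{m_q}\sum_{q\in Q}p^{-\ell}\,W(q)\,\mathbb 1[\text{all extra buckets of }q\text{ are marked}].$$

**Cosine Similarity with a Floor:** Use signed random projections [23], and let $\hat s=\cos(\pi(1-\text{collision fraction}))$. Then (1) holds with $\pi^2$ times as many tables. Put

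$$\lambda^2=\frac{2\ln k}{1-\theta^2},\qquad K=\exp\big(\theta^2\lambda^2/2+4\lambda^{3/2}\big).$$

Draw a standard Gaussian vector $g$ and keep $x$ if $\langle g,x\rangle\ge\tau\lambda-\sqrt\lambda$. Let $W(q)$ be the maximum of $\tau$ and the values $\hat s(q,x)$ over kept $x$. Define $\omega_q=e^{\lambda\langle g,q\rangle-\lambda^2/2}$ and $Z(g)=m_q^{-1}\sum_q\omega_q$. Average $\lceil K/\varepsilon^2\rceil$ independent copies of

$$X=\mathbb 1[Z(g)\le K]\cdot\frac1{m_q}\sum_{q\in Q}\omega_qW(q).$$

## 4 Theory

We first analyze the estimate for one query vector, then state the main theorems, and then describe the hard instance. All proofs are in the Appendix.

**Notation:** We assume $m\ge k$, and the index is given $k$ and an upper bound on $m_q$. The notation $\tilde O$ hides factors polynomial in $1/\Delta$ and $\log(Nmm_q)$. Information is measured in nats.

### 4.1 Inner Aggregation

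The best similarity found in $\ell$ buckets can underestimate the true maximum by order $1/\ell$. The combination in Algorithm 2 reduces this bias to $1/\ell^2$, which is the source of the square root in our exponent.

**Lemma 1.** *Let $\phi\in[0,1]$, and let $Y_1,\dots,Y_\ell$ be i.i.d. on $[0,\phi]$ with $\Pr[Y_1=\phi]\ge\phi$. Then $W=\sum_jc_j\min\{Y_1,\dots,Y_j\}$ satisfies $|W|\le6^\ell$ and $0\le\phi-\mathbb EW\le(\ell+1)^{-2}$.*

For cosine similarity, we must show that the cutoff at $K$ rarely matters.

**Lemma 2.** *Let $Q$ be $(\theta,k)$-spread, let $q$ be uniform in $Q$, and let $g\sim\mathcal N(\lambda q,I)$. Then $\Pr[Z(g)>K]=O(1/\lambda)$, uniformly in $Q$ and the dimension.*

### 4.2 Outer Aggregation

**Theorem 1.** *Consider $\Delta$-search for $F$ with $k$-sparse queries.*

*(a) For every LSH similarity, $\tilde O(Nm\,k^{-\sqrt\Delta/6})$ bits suffice.*

*(b) Let $\Delta\le10^{-3}$, $k\ge6400$, $m\ge k/\Delta$ and $N\ge2$. For Hamming similarity, every index needs $\Omega(\Delta Nm\,k^{-18\sqrt\Delta})$ bits. This holds even if $m_q=k$ and no two vectors of any one set ever collide.*

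Thus, for fixed small $\Delta$ and $m=\lceil k/\Delta\rceil$, the optimal sketch has $m^{1-\Theta(\sqrt\Delta)}$ bits per set, up to logarithmic factors. Part (b) with $k=6400$ shows that some condition on the queries is necessary for sublinear size.

**Theorem 2.** *Fix $\tau\in(0,1)$, let $\kappa=\tau$, and consider $\Delta$-search for $F_\tau$ with $k$-sparse queries.*

*(a) For every LSH similarity and fixed $\Delta$, $\tilde O(Nm\,k^{-\kappa+o(1)})$ bits suffice as $k\to\infty$.*

*(b) For every $\eta>0$ there are $\Delta,C>0$ such that, for all large $k$, all $m\ge k^C$ and all $N\ge2$, every index for Hamming similarity needs at least $Nm\,k^{-\kappa-\eta}$ bits. This holds with $m_q=O(k)$.*

**Theorem 3.** *Fix $0<\theta<\tau<1$. Both parts of Theorem 2 hold for cosine similarity in unrestricted dimension, with $(\theta,k)$-spread queries and*

$$\kappa=\frac{\tau^2-\theta^2}{1-\theta^2}.$$

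### 4.3 Lower Bound Analysis

**Target Sets:** Fix integers $1\le w<n$ and $A\ge k$. For $r\in[n]$, let $J_r=\{r,\dots,r+w-1\}$ modulo $n$. Let $z$ consist of independent uniform signs $z_r(v)$, one for each $r\in[n]$ and $v\in[A]^{J_r}$. For $y\in[A]^n$, write $z(y)=(z_r(y|_{J_r}))_{r\in[n]}$.

Given $y$ and $b\in\{\pm1\}^n$, let $q(y,b)$ be the string of length $n$ whose $i$th symbol is $(y_i,(b_r)_{r:\,i\in J_r})$. Let $x_r(y,b)$ be its restriction to $J_r$, with the other positions filled by fresh symbols used nowhere else. Equal restrictions give the same string. Define

$$S^\pm=\{x_r(y,b):\ b_r=\pm z_r(y|_{J_r})\}.$$

Each set has at most $n2^nA^w$ elements, and exactly $nA$ if $w=1$. We pad it to size $m$ with strings of fresh symbols.

**Queries:** Let $\psi:\{\pm1\}^n\to\mathbb R$ be odd, with $\sum_u|\psi(u)|=1$ and $\psi(\mathbf 1)>0$. Then

$$\mu_\pm=(2^{-n}+|\psi|\pm\psi)/2$$

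are probability distributions, and $\mu_+-\mu_-=\psi$. Choose $y^1,\dots,y^k\in[A]^n$ uniformly, subject to being distinct in every position. Draw $u^1,\dots,u^k$ independently, either all from $\mu_+$ or all from $\mu_-$. Set $b^j=z(y^j)\cdot u^j$ coordinatewise. The query $Q=\{q(y^j,b^j)\}_{j\le k}$ is $k$-sparse, since its strings disagree everywhere.

Let $M$ be any random variable generated from $z$ and randomness independent of the $y^j$ and $u^j$. Write $P_\pm$ for the two laws of $(M,(y^j,b^j)_{j\le k})$. Call $M$ *distinguishing* if $\mathrm{TV}(P_+,P_-)\ge0.48$.

**Lemma 3.** *Suppose $(w-1)/n\le\tau<w/n$, and put $\gamma=w/n-\tau$. Let $k\ge40/\psi(\mathbf 1)^2$, $\Delta\le\gamma\psi(\mathbf 1)/2$ and $N\ge2$. A $B$-bit index that solves $\Delta$-search for $F_\tau$ yields a distinguishing $M$ with $I(z;M)\le3B/N$.*

**Lemma 4.** *Let $w=1$ and $A\ge2k$, and let $\psi$ be orthogonal to all polynomials of degree less than $\ell$. Every distinguishing $M$ has $40(I(z;M)+1)\ge A(4k)^{-2/\ell}$.*

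**Lemma 5.** *Let $n$ be odd, $\psi(u)=2^{-n}\prod_ru_r$ and $A\ge10^6n^4k^3$. Every distinguishing $M$ has $I(z;M)\ge A^w(100k)^{-w/n}/40$.*

## 5 Discussion

The three exponents have different sources. An LSH match of similarity $\tau$ shares a $\tau$ fraction of the query vector's buckets. A cosine match inherits a $\tau$ fraction of its Gaussian shift, and hence a $\tau^2$ fraction of the exponent. Without a floor, the algorithm and the lower bound meet at the approximate degree of OR.

**Limitations:** Our results are asymptotic and we ran no experiments. They are relevant to long queries, such as whole documents or table columns, and promise no saving for a few dozen tokens. We have not optimized query time or the constants $1/6$ and $18$. Unconcatenated signed random projections have average collision probability at least $1/2$, so they admit no $k$-sparse query with $k>2$. This is why cosine similarity needs its own theorem. We do not determine the exponent for cosine similarity without a floor.

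## 6 Conclusion

When query vectors are unlike one another, a vector set index can discard all but a polynomially small fraction of its contents, however little redundancy the collection has. In each of our three settings, deleting vectors by a shared random rule is as good, in the exponent, as any form of compression. For the unfloored score this holds up to a constant factor.

## A Proofs of Main Results

Besides standard probability and information theory, we use three published results.

- **Hypercontractivity [24].** For $f:\{\pm1\}^d\to\mathbb R$ and $\rho\in[0,1]$, we have $\sum_V\rho^{|V|}\hat f(V)^2\le\|f\|_{1+\rho}^2$.
- **Approximate degree [25].** A polynomial within $1/3$ of the $\{0,1\}$-valued AND of $d$ bits, on all inputs, has degree at least $\sqrt{d/6}$.
- **Finner's inequality [26].** If $y$ has independent coordinates, each lying in exactly $w$ of the sets $J_r$, and $G_r\ge0$, then $\mathbb E\prod_rG_r(y|_{J_r})\le\prod_r(\mathbb EG_r^w)^{1/w}$.

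### A.1 Upper Bounds

**Proof of Lemma 1.** Since $\mathcal T_{\ell+1}(1)=1$ and $\mathcal T_{\ell+1}'(1)=(\ell+1)^2$, the function $R$ is a polynomial of degree $\ell$ with $R(0)=1$. On $(0,1]$ it satisfies $0\le R(y)\le1/((\ell+1)^2y)$.

Let $P(v)=\Pr[Y_1>v]$, which lies in $[\phi,1]$ for $0\le v<\phi$. Since $\mathbb E\min\{Y_1,\dots,Y_j\}=\int_0^\phi P(v)^j\,dv$, we get

$$\phi-\mathbb EW=\int_0^\phi R(P(v))\,dv\in[0,(\ell+1)^{-2}].$$

All roots of $\mathcal T_{\ell+1}(1-2y)$ are positive, so its coefficients alternate in sign, as do those of $R$. Hence $\sum_j|c_j|\le R(-1)\le\mathcal T_{\ell+1}(3)/8\le6^\ell$. ∎

**Proof of Lemma 2.** Let $B_t$ be a standard Brownian motion independent of $q$, and let $Y_t=tq+B_t$ for $0\le t\le\lambda^2$. We may take $g=Y_{\lambda^2}/\lambda$. Define

$$Z_t=\frac1{m_q}\sum_{q'\in Q}e^{\langle Y_t,q'\rangle-t/2},\qquad i_t=\langle Y_t,q\rangle-t/2-\ln Z_t .$$

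Given $Y$ up to time $t$, the posterior probability of the true $q$ is $e^{i_t}/m_q$. Let $\bar q_t$ be the posterior mean. Itô's formula gives $d\ln Z_t=\langle\bar q_t,dY_t\rangle-\frac12\|\bar q_t\|^2dt$. Therefore $i_t=U_t+V_t$, where

$$U_t=\int_0^t\langle q-\bar q_s,dB_s\rangle,\qquad V_t=\frac12\int_0^t\|q-\bar q_s\|^2ds .$$

Put $a=\lambda^{3/2}$, and assume $\lambda\ge1$. Call time $t$ *bad* if $\|q-\bar q_t\|^2<1-\theta^2$ and $i_t\le\ln k-a$. The first condition forces $\bar q_t\neq0$ and $\langle q,\bar q_t\rangle>\theta\|\bar q_t\|$. Given the observations, at most $m_q/k$ elements of $Q$ satisfy this. The second condition says that $q$ has posterior probability at most $ke^{-a}/m_q$. So each $t$ is bad with probability at most $e^{-a}$.

By the Markov, Doob and Chebyshev inequalities, the following all hold except with probability $\lambda^2e^{-a}+4/\lambda+1/\lambda=O(1/\lambda)$:

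1. The bad times have total length at most $1$.
2. $\sup_t|U_t|\le a$.
3. $|\langle B_{\lambda^2},q\rangle|\le a$.

On this event, suppose that $V_{\lambda^2}\le\ln k-2a$. Then $i_t\le\ln k-a$ throughout, so $\|q-\bar q_t\|^2\ge1-\theta^2$ at all times that are not bad. This gives $V_{\lambda^2}\ge(\lambda^2-1)(1-\theta^2)/2\ge\ln k-1/2$, a contradiction. Hence $i_{\lambda^2}\ge\ln k-3a$, and

$$\ln Z(g)=\lambda^2/2+\langle B_{\lambda^2},q\rangle-i_{\lambda^2}\le\lambda^2/2-\ln k+4a=\ln K.\qquad∎$$

**From estimates to search.** For each upper bound, we show that one sketch has expected absolute error at most $3\varepsilon$, and we bound the expected number $v$ of vectors that it stores, counted over all copies. This suffices, for the following reason.

Replace hash values by random fingerprints of $\tilde O(1)$ bits, so that with probability $0.99$ there is no false collision between $Q$ and $S$. Each stored vector, labeled with its copy number, then takes $\tilde O(1)$ bits. Discard any sketch that stores more than $10v$ vectors. By Markov's inequality, a sketch is discarded or errs by at least $\Delta/2$ with probability at most $0.01+0.1+0.2<1/2$.

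Take the median over $O(\log(2N))$ independent sketches per set, with discarded sketches reporting $0$. With probability $3/4$, all $N$ medians err by less than $\Delta/2$. The largest median then identifies the correct set, using $\tilde O(N(1+v))$ bits.

**Proof of Theorem 1(a).** Fix the tables and a vector $q$, and let $\phi=\max_x\hat s(q,x)$. We have $Y_t(q)\le\phi$ for all $t$. The maximizing $x$ collides with $q$ in a $\phi$ fraction of the tables, and in those tables $Y_t(q)=\phi$.

Lemma 1 thus applies to uniformly random $\mathbf t$. The average of $W(q,\mathbf t)$ over $\mathbf t$ is within $(\ell+1)^{-2}\le\varepsilon$ of $\phi$. By (1), the average $\bar W$ over all $(q,\mathbf t)$ satisfies $\mathbb E|\bar W-F|\le2\varepsilon$.

Given the tables, the output $\tilde F$ has mean $\bar W$ over the marks. The terms for $(q,\mathbf t)$ and $(q',\mathbf t')$ are independent unless they share a bucket. In that case their covariance is at most $36^\ell p^{-\ell}$ in absolute value. Sharing requires $f_{t_j}(q)=f_{t_j}(q')$ for some $j\le\ell$. By sparsity, the expected fraction of pairs of terms for which this happens is at most $\ell/k$. Hence, if $p<1$,

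$$\mathbb E(\tilde F-\bar W)^2\le\frac{36^\ell\,\ell}{p^\ell k}=\varepsilon^2.$$

If $p=1$ then $\tilde F=\bar W$. In both cases $\mathbb E|\tilde F-F|\le3\varepsilon$.

Finally, $\varepsilon^{-2}\le(\ell+1)^4$ gives $p=O(k^{-1/\ell})$, and $1/\ell\ge\sqrt\Delta/6$. So $v\le mLp=\tilde O(mk^{-\sqrt\Delta/6})$. ∎

**Proof of Theorem 2(a).** Since $W(q)$ does not depend on the marks, $\mathbb EX$ is the average of $\mathbb EW(q)$. Suppose the best match of $q$ has similarity above $\tau$. By Hoeffding's inequality, it is excluded from $W(q)$ with probability at most $e^{-2\xi^2\ell}=o(1)$. With (1), this gives $|\mathbb EX-F_\tau|\le2\varepsilon$ for large $k$.

If $q$ and $q'$ collide in $c$ extra tables, all their extra buckets are marked with probability $p^{2\ell-c}$. Also $\Pr[c>0]\le\ell\,\mathrm{sim}(q,q')$ and $0\le W\le1$. Therefore

$$\mathbb EX^2\le1+p^{-\ell}\ell/k=2.$$

The average of the copies thus has expected error at most $3\varepsilon$. In each copy, a vector is kept with probability at most $2^\ell p^{(\tau-\xi)\ell}=k^{-\tau+o(1)}$. ∎

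**Proof of Theorem 3(a).** The weight $\omega_q$ is the density of $\mathcal N(\lambda q,I)$ relative to $\mathcal N(0,I)$. So $\mathbb EX$ is the expectation of $\mathbb 1[Z(g)\le K]\,W(q)$ for uniform $q$ and $g\sim\mathcal N(\lambda q,I)$.

Under this law, a match of similarity at least $\tau$ is deleted with probability at most $e^{-\lambda/2}$. By Lemma 2 and (1), we get $|\mathbb EX-F_\tau|\le2\varepsilon$ for large $k$. Since $0\le X\le K$ and $\mathbb EX\le1$, we have $\mathbb EX^2\le K$. The average of the copies therefore has expected error at most $3\varepsilon$. Finally,

$$v\le m\lceil K/\varepsilon^2\rceil e^{-(\tau\lambda-\sqrt\lambda)^2/2}=m\,e^{-(\tau^2-\theta^2)\lambda^2/2+O(\lambda^{3/2})}=mk^{-\kappa+o(1)}.\qquad∎$$

### A.2 Lower Bounds

**Proof of Lemma 3.** Let $b=z(y)\cdot u$. The string $q(y,b)$ agrees with an element of $S^+$ in $w$ positions exactly when some $u_r=1$. Otherwise its best similarity is at most $(w-1)/n\le\tau$. The same holds for $S^-$ with $u_r=-1$. Hence

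$$F_\tau(Q,S^+)-F_\tau(Q,S^-)=\frac\gamma k\sum_{j=1}^kG(u^j),\qquad G(u)=\mathbb 1[u=\mathbf 1]-\mathbb 1[u=-\mathbf 1].$$

Under $\mu_\pm$, the mean of $G$ is $\pm\psi(\mathbf 1)$. By Hoeffding's inequality, $S^\pm$ beats $S^\mp$ by $\Delta$ with probability at least $0.99$.

Form the collection from $\lfloor N/2\rfloor$ independent pairs $(S^+,S^-)$ on disjoint alphabets, adding one set of fresh strings if $N$ is odd. Let $M$ be the index together with the shared randomness. By independence, some pair has $I(z;M)\le B\ln2/\lfloor N/2\rfloor\le3B/N$.

Query that pair. All other sets receive the minimum score $\tau$. So its set $S^+$ is returned with probability at least $0.99\cdot\frac34$ under $P_+$, and at most $1-0.99\cdot\frac34$ under $P_-$. The difference exceeds $0.48$. ∎

**Proof of Lemma 4.** Let $f_M$ be the density of $z$ given $M$ relative to the uniform law, and let $I=I(z;M)=\mathbb E\ln f_M(z)$. Put $\Lambda=20(I+1)$. We may assume $2\Lambda\le A$, since otherwise the claim holds.

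The negative part of $\ln f_M(z)$ has mean at most $1/e$, so $\Pr[f_M(z)>e^\Lambda]\le1/20$. At a cost of $1/20$ in total variation, replace $f_M$ by $f=f_M\mathbb 1[f_M\le e^\Lambda]$. With $\rho=1/\Lambda$, we have $\|f\|_{1+\rho}\le(e^{\Lambda\rho}\,\mathbb Ef)^{1/(1+\rho)}\le e$.

Fix $M$, and change the law of the $u^j$ from $\mu_-$ to $\mu_+$ one index at a time. To bound the effect of step $j$, fix the other $y^{j'}$ and also reveal the signs $\zeta$ of $z$ that they select. Given these, the other $b^{j'}$ have the same law before and after the step and are independent of everything else.

Let $f_\zeta$ be the restriction of $f$ to the remaining signs. For each $r$, the string $y^j$ independently selects one of at least $A/2$ remaining signs. Let $V_U$ be the set of signs selected by the indices $r\in U$.

Write $\psi(u)=2^{-n}\sum_U\psi_U\prod_{r\in U}u_r$. Here $|\psi_U|\le1$, and $\psi_U=0$ for $|U|<\ell$. For fixed $\zeta$ and $y^j$, the change in $L^1$ distance is

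$$\sum_b\big|\mathbb E_z f_\zeta(z)\psi(b\cdot z(y^j))\big|=\mathbb E_b\Big|\sum_U\psi_U\hat f_\zeta(V_U)\prod_{r\in U}b_r\Big|\le\Big(\sum_{|U|\ge\ell}\hat f_\zeta(V_U)^2\Big)^{1/2},$$

where the expectations are uniform. A given set $V$ occurs among the $V_U$ with probability at most $(2/A)^{|V|}$. For $|V|\ge\ell$, this is at most $(2\Lambda/A)^\ell\rho^{|V|}$. By Jensen's inequality and hypercontractivity, the average over $y^j$ is at most $(2\Lambda/A)^{\ell/2}\|f_\zeta\|_{1+\rho}$.

The average of $\|f_\zeta\|_{1+\rho}$ over uniform $\zeta$ is at most $\|f\|_{1+\rho}\le e$. Summing over the $k$ steps gives

$$0.48\le0.05+\tfrac e2\,k\,(2\Lambda/A)^{\ell/2}.$$

Hence $2\Lambda\ge A(4k)^{-2/\ell}$. ∎

**Proof of Theorem 1(b).** Take $w=1$, $\tau=0$, $n=\lfloor1/(12\Delta)\rfloor$, $A=\lfloor m/n\rfloor$ and $\ell=\lceil\sqrt{(n-1)/6}\,\rceil$. Then $A\ge11\Delta m\ge2k$, $\ell\ge4$ and $2/\ell\le18\sqrt\Delta$. No two strings of a set share a symbol in any position.

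Setting $u_1=1$ turns $G$ into the AND of $n-1$ bits. So no polynomial of degree less than $\ell$ approximates $G$ within $1/3$. Linear programming duality gives a function $\psi$ orthogonal to all such polynomials, with $\sum|\psi|=1$ and $\sum\psi G>1/3$. Since $G$ is odd, we may replace $\psi$ by its normalized odd part. Then $\psi(\mathbf 1)>1/6$.

Now $\gamma\psi(\mathbf 1)/2\ge1/(12n)\ge\Delta$, so Lemmas 3 and 4 apply. Also $A(4k)^{-2/\ell}\ge\sqrt k\ge80$. Therefore

$$3B/N\ge A(4k)^{-2/\ell}/80=\Omega(\Delta m\,k^{-18\sqrt\Delta}).\qquad∎$$

**Proof of Lemma 5.** Suppose that $I=I(z;M)<A^w(100k)^{-w/n}/40$. Replace $Y=(y^1,\dots,y^k)$ by independent uniform strings. This changes each of $P_\pm$ by at most $nk^2/A\le0.01$ in total variation. We reveal extra information that makes the signs $X_{j,r}=z_r(y^j|_{J_r})$ nearly independent, and then bound their biases.

*Step 1: Pinning.* Draw independent uniform *pins* $a_1,a_2,\ldots\in[A]$. Let $\mathcal F_s$ consist of $M$, the first $skn$ pins, and every sign $z_r(v)$ for which some entry of $v$ is one of these pins. For independent uniform $v_r\in[A]^{J_r}$, put

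$$H_s=\sum_rH(z_r(v_r)\mid v_r,\mathcal F_s).$$

This sequence is nonincreasing and lies in $[0,n]$. So some $s<200kn$ has $H_s-H_{s+1}\le1/(200k)$. Fix this $s$ and write $\mathcal F=\mathcal F_s$.

Fix $(j,r)$. The $kn-w$ entries of $Y$ outside $y^j|_{J_r}$ are uniform and independent of $(z,\mathcal F,y^j|_{J_r})$. They can therefore serve as the next $kn-w$ pins. Every other sign $X_{j',r'}$ has one of them among its arguments, because $J_{r'}\not\subseteq J_r$ for $r'\ne r$. Hence

$$H(X_{j,r}\mid Y,\mathcal F,\text{all other }X_{j',r'})\ge H(z_r(v_r)\mid v_r,\mathcal F_{s+1}).$$

The chain rule now gives $H(X\mid Y,\mathcal F)\ge kH_{s+1}$, while $\sum_{j,r}H(X_{j,r}\mid Y,\mathcal F)=kH_s$. The difference of these two quantities is at most $1/200$. It equals the expected relative entropy between the conditional law of $X$ and the product of its marginals.

By Pinsker's inequality, at a cost of $0.05$ in total variation for each law, we may take the $X_{j,r}$ to be independent given $(Y,\mathcal F)$. Their means are $g_r(y^j|_{J_r})$, where $g_r(v)=\mathbb E[z_r(v)\mid\mathcal F]$.

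*Step 2: The biases are small.* Let $\Gamma=\sum_rA^{-w}\sum_vg_r(v)^2$. For each $r$, at most a $200wk^2n^2/A$ fraction of the signs are revealed. So revealed signs contribute at most $200n^4k^2/A$ to $\Gamma$.

A sign with mean $g$ has entropy at most $\ln2-g^2/2$. Fix the pins. By subadditivity of entropy, the expected sum of $g_r(v)^2/2$ over unrevealed signs is at most $I(z_{\rm unrevealed};M\mid z_{\rm revealed})\le I$. Thus

$$\mathbb E\Gamma\le\frac{2I}{A^w}+\frac{200n^4k^2}A\le\frac{(100k)^{-w/n}}{10}.$$

So $\Gamma\le(100k)^{-w/n}$ with probability at least $0.9$.

*Step 3: Small biases do not distinguish.* Here $\mu_\pm(u)=2^{-n}(1\pm\frac12\prod_ru_r)$. Given $\mathcal F$, the pairs $(y^j,b^j)$ are now i.i.d., with density

$$1\pm\tfrac12\prod_rb_r\,g_r(y|_{J_r})$$

relative to the uniform law. Each position lies in exactly $w$ of the sets $J_r$, and $|g_r|\le1$. By Finner's inequality, the $\chi^2$ divergence from uniform is

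$$\tfrac14\,\mathbb E_y\prod_rg_r(y|_{J_r})^2\le\tfrac14\prod_r(\mathbb E_v\,g_r(v)^{2w})^{1/w}\le\tfrac14\Gamma^{n/w}.$$

On the event of Step 2, the $k$ pairs together have relative entropy at most $1/400$ from uniform. They are therefore within $0.04$ of uniform in total variation. Adding up,

$$\mathrm{TV}(P_+,P_-)\le2(0.01+0.05+0.04)+0.1<0.48,$$

so $M$ is not distinguishing. ∎

**Proof of Theorem 2(b).** Choose an odd $n\ge2/\eta$ large enough that $w=\lfloor\tau n\rfloor+1<n$. Take $\psi$ as in Lemma 5, and let $\Delta=\gamma2^{-n-1}$, $C=4w$ and $A=\lfloor(m/(n2^n))^{1/w}\rfloor$.

For large $k$ and $m\ge k^C$, Lemmas 3 and 5 apply, and $A^w=\Omega_n(m)$. They give $B=\Omega_n(Nm\,k^{-w/n})$. Since $w/n\le\tau+\eta/2$, this is at least $Nm\,k^{-\tau-\eta}$ for large $k$. ∎

**Proof of Theorem 3(b).** Choose $\vartheta\in(0,\theta)$ such that $\kappa'=(\tau^2-\vartheta^2)/(1-\vartheta^2)\le\kappa+\eta/4$. Choose an odd $n\ge4/\eta$ with $w=\lfloor\kappa'n\rfloor+1<n$. Use the construction of Section 4.3 with $k'=\lceil k/(\theta-\vartheta)^2\rceil$ query strings.

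Take orthonormal vectors $e_0$ and $e_{i,\sigma}$, one for each position $i$ and symbol $\sigma$. Put $\nu_j=\vartheta^2+(1-\vartheta^2)j/n$. Map the strings to unit vectors by

$$q\mapsto\vartheta e_0+\sqrt{\tfrac{1-\vartheta^2}n}\sum_{i=1}^ne_{i,q_i},\qquad x_r\mapsto\nu_w^{-1/2}\Big(\vartheta e_0+\sqrt{\tfrac{1-\vartheta^2}n}\sum_{i\in J_r}e_{i,(x_r)_i}\Big),$$

and map padding strings to fresh orthonormal vectors.

A query string and a string $x_r$ that agree in $j$ positions have inner product $\nu_j/\sqrt{\nu_w}$. Since $\nu_{w-1}\le\tau^2<\nu_w$, this is at most $\tau$ for $j<w$, and it equals $\sqrt{\nu_w}>\tau$ for $j=w$. The proof of Lemma 3 therefore applies with $\gamma=\sqrt{\nu_w}-\tau$.

The query vectors have the form $\vartheta e_0+\sqrt{1-\vartheta^2}\,v_j$ with the $v_j$ orthonormal. An inner product above $\theta$ with a unit vector $x$ requires $\langle v_j,x\rangle>\theta-\vartheta$. By Bessel's inequality, this holds for at most $(\theta-\vartheta)^{-2}\le k'/k$ indices. So the query is $(\theta,k)$-spread.

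Choose $\psi$, $\Delta$, $C$ and $A$ as in the previous proof. Lemma 5 gives $B=\Omega(Nm\,k^{-w/n})$, with a constant depending only on $n$ and $\theta-\vartheta$. Since $w/n\le\kappa+\eta/2$, the claim follows for large $k$. ∎
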